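# Time-Constrained Energy Minimization from a Simulator: Tight Query Bounds and an Approximation Scheme for Workflows with a Given Dispatcher

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online speed scaling for a stochastic task with a hard deadline, on a processor with unbounded continuous speeds and power $s^\alpha$, $\alpha\ge2$. Known optimal policies are computed by backward induction over all states of the task. There can be exponentially many states when job sizes are correlated or jobs run in parallel. We show that they need not be enumerated. Consider a task of at most $H$ unit-work steps, accessible only through a simulator that can be resumed from any visited state. For $H\ge2$ and small $\varepsilon$, we prove that $\Theta((H/\varepsilon)^\alpha)$ expected simulator calls over the whole execution are necessary and sufficient, in the worst case, to come within a factor $1+\varepsilon$ of the optimal online expected energy. We also consider parallel workflows of independent, finitely described jobs under a given dispatcher, such as list scheduling on cores with a common clock. For these we obtain a fully polynomial randomized approximation scheme in the real-arithmetic model, and we show that high-precision evaluation is #P-hard. Both algorithms rest on an exact sampler for the optimal energy. Their policies always meet the deadline, with the scheduler's own computation not charged against it.

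**Keywords:** Energy minimization, online scheduling, workflows, query complexity, Bernoulli factory.

## 1 Introduction

A processor that must finish an uncertain amount of work by a fixed deadline has to decide how much time to keep in reserve. If it keeps too much, it runs needlessly fast now. If it keeps too little, it may have to run very fast later. The right reserve depends on the remaining work and also on when the scheduler will learn about that work.

Anselmi, Gaujal and Gottlieb [1] solve this problem for a *flowchart*: a Directed Acyclic Graph (DAG) of jobs with independent sizes, of which one random path is executed. Their algorithm is linear in the size of the graph. In this paper, we ask whether near-optimal speeds can still be found when the graph of possible executions is too large to write down, or is not known.

### 1.1 Motivation and Practical Relevance

*Why workflows?* Data pipelines and scientific applications execute all their jobs, several at a time, subject to precedence constraints. Such workflows are explicitly left outside the model of [1] (see Remark 1 there). Once the rule that assigns jobs to cores is fixed, a workflow can be unfolded into a flowchart. Its vertices then record the progress of every job, so their number can be exponential.

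*Why correlations?* The first stages of a program often reveal whether its input is easy or hard. A scheduler should use this information, but its state may then be the entire history of the execution.

*Why a simulator?* It is often easy to sample the next step of a workload model whose transition probabilities cannot be tabulated. A simulator also gives one precise form to the question, raised in [1], of scheduling with unknown distributions.

### 1.2 Contribution

We keep the processor of [1]: power is $s^\alpha$ with $\alpha\ge2$, speeds are unbounded, and speed changes are free. The scheduler's computation is counted separately from the time and energy of the task. Our results are as follows.

- **Simulation complexity.** For every task of at most $H$ unit-work steps, a $(1+\varepsilon)$-optimal policy can be run with $O((H/\varepsilon)^\alpha)$ expected calls to a resumable simulator in total. It sets the speed $O(1/\varepsilon)$ times in expectation (Theorem 8). No assumption is made on the number of states or on correlations. The number of calls is optimal up to a factor depending only on $\alpha$, for all $H\ge2$ and $\varepsilon\le1/256$ (Theorem 10).
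- **Parallel workflows.** For independent, finitely described jobs, any precedence graph and any given polynomial-time dispatcher that does not read the clock, we compute $(1+\varepsilon)$-optimal speeds in expected polynomially many arithmetic operations (Theorem 11). Job sizes and probabilities may vary over exponentially large ranges. High-precision evaluation is #P-hard already on two cores (Proposition 12).
- **An exact sampler.** Given suitable upper bounds on the optimal energy, we generate a random bit whose mean is exactly the ratio of the optimal energy to its bound (Theorem 3). Both algorithms are built on this bit.

The lower bound uses a task with a single random event. Thus, in the worst case, controlling $H$ arbitrarily dependent stages takes no more samples, up to a constant, than detecting one rare branch.

### 1.3 Organization

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 recalls the optimality recursion and explains why it is hard to evaluate. Section 5 constructs the sampler and turns it into a policy. Sections 6 and 7 treat simulated tasks and workflows, respectively. Section 8 lists open questions.

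## 2 Related Work

*Stochastic Speed Scaling.* The speed scaling model is due to Yao, Demers and Shenker [2]. Lorch and Smith [3] found the optimal profile for one job of random size. Backward recursions were then obtained for control-flow graphs [4], for sequences of jobs [5, 6], and for flowcharts with continuous sizes and size-dependent routing [1]. These methods process every vertex of an explicit model.

*Workflows.* With known job sizes and a given mapping to processors, optimal speeds can be found by geometric programming [7]. For uncertain sizes, slack reclamation schemes [8] guarantee the deadline but not near-optimal expected energy. Even at fixed speeds, the expected completion time of a stochastic workflow is #P-hard to compute [9].

*Planning with a Simulator.* Sparse sampling [10] avoids enumerating states at a cost exponential in the horizon. The multilevel estimator of Syed and Wang [11] for nested expectations is optimal in the accuracy under smoothness assumptions, but is also exponential in the depth. For online packing with general correlations, Cetin, Chen and Goldberg [12] achieve additive error $\varepsilon H$ with $(1/\varepsilon)^{\mathrm{poly}(1/\varepsilon)}$ simulated paths per decision. Zhang and Jaillet [13] develop a related method for convex multistage programs.

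*Exact Sampling.* A Bernoulli factory [14] converts coins of unknown bias $q$ into a coin of bias $f(q)$. We use the factory of Wästlund [15] and Mendo [16] for functions with a positive power series, including Mendo's formula for its expected number of inputs. The positivity we need is an instance of a known property of complete Bernstein functions [17]. Branching representations of nonlinear equations go back at least to McKean [18], and factories have been used recursively in local algorithms [19]. We estimate biases with Huber's gamma estimator [20].

*Positioning of this Work.* The new observation is that the energy recursion admits a factory whose costs telescope across levels instead of multiplying. We combine this with an error analysis that does not accumulate over the horizon. We know of no earlier tight simulation bound for this problem, and of no earlier approximation scheme for online speeds in stochastic workflows.

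## 3 Energy-Optimization Framework

### 3.1 Processing Unit

A core running at speed $s\ge0$ consumes power $s^\alpha$, where $\alpha\ge2$ is fixed. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\alpha$. By convexity, the cheapest way to execute work $\ell$ in time $t$ is at constant speed, and it costs $\ell^\alpha/t^{\alpha-1}$. This cost is $0$ if $\ell=0$, and is infinite if $t=0<\ell$.

### 3.2 Task

A *task* is a Markov chain on a standard Borel space, with initial state $x_0$, transition kernel $P$ and end state $\partial\ne x_0$. In a state $x\ne\partial$, the processor executes one *step*, of known work $\ell(x)\ge0$. The next state is then drawn from $P(x,\cdot)$ and observed. A state may contain the entire observed history, so the Markov property does not restrict correlations.

Each state records the number $i(x)$ of steps already executed. The task has *horizon* $H$ if $i(x)\le H-1$ for all $x\ne\partial$. Inductions on states run backward in $i(x)$. A *unit task* has $\ell(x)=1$ for all $x\neq\partial$. For a nonnegative function $\varphi$, we write

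$$\|\varphi\|_x:=\Big(\int\varphi(y)^\alpha P(x,\mathrm dy)\Big)^{1/\alpha}.$$

**Remark 1** A job with possible sizes $w_1<\dots<w_n$ is a task with steps of work $w_1,w_2-w_1,\dots$, after each of which it may end. Connecting such jobs gives the flowcharts of [1] with finitely supported sizes. Continuous sizes are covered by Corollary 9.

### 3.3 Scheduler

On entering a state with time $r$ left, the scheduler chooses a duration $t\in[0,r]$ for the step. Initially, $r$ equals the deadline $D$. The choice may depend on the history and on private randomness.

In Section 6, the scheduler knows $H$ but not $P$. It has a *simulator*: one *call*, at any state $x$ already seen in the real or a simulated execution, returns an independent sample from $P(x,\cdot)$. Calls do not affect the real execution and use none of its time or energy.

### 3.4 Problem Statement

Let $\mathcal E^*(D)$ be the least expected energy of an online policy that knows $P$ and has unlimited computing power. A policy is *$(1+\varepsilon)$-optimal* if it meets the deadline with probability one and has expected energy at most $(1+\varepsilon)\mathcal E^*(D)$. The expectation includes the policy's own randomness. We seek such policies at the least computational cost. Throughout, $0<\varepsilon\le1$.

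## 4 Existing Results and Preliminaries

### 4.1 Optimal Speed Policy for an Explicit Task

Define

$$c(\partial):=0,\qquad u(x):=\|c\|_x,\qquad c(x):=\ell(x)+u(x).\tag{1}$$

The following is the recursion of [4], and the discrete counterpart of [1, Theorem 5].

**Proposition 1** *We have $\mathcal E^*(D)=c(x_0)^\alpha/D^{\alpha-1}$. Moreover, $c(x_0)$ is at least the expected total work.*

*Proof* Given the current state, the next state is independent of the past and of the chosen duration. By induction, the optimal expected energy from $x$ with time $r$ left is therefore

$$\min_{0\le t\le r}\Big\{\frac{\ell(x)^\alpha}{t^{\alpha-1}}+\frac{u(x)^\alpha}{(r-t)^{\alpha-1}}\Big\}=\frac{(\ell(x)+u(x))^\alpha}{r^{\alpha-1}}.\tag{2}$$

If $c(x)>0$, the minimum is attained at $t=r\ell(x)/c(x)$. The second claim follows by induction from $u(x)\ge\int c(y)P(x,\mathrm dy)$. □

### 4.2 Difficulty of the Implicit Case

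*Nested Sampling.* Formula (1) contains $H$ nested expectations, separated by a map whose derivative is unbounded. Replacing each expectation by an average of $n$ samples takes about $n^H$ calls.

*Sampling the Total Work.* One could instead learn the law of the total work and apply the single-job profile, as in the Superjob policy of [1]. This can lose an unbounded factor.

*Counterexample.* Let the number $N$ of unit steps satisfy $\mathbb P(N\ge k)=k^{-\alpha}$ for $1\le k\le H$. If only termination is observed, then $c(x_0)=\sum_{k\le H}1/k\ge\ln H$. If $N$ is revealed after the first step, then

$$c(x_0)=1+\big(\mathbb E(N-1)^\alpha\big)^{1/\alpha}\le1+(\alpha\ln H)^{1/\alpha}.$$

Superjob uses the same speeds in both cases. In the second, it loses a factor of order at least $(\ln H)^{\alpha-1}$.

## 5 Near-Optimal Speed Policy via Exact Sampling

In this section, $\ell(x)>0$ for all $x\ne\partial$.

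### 5.1 A Probabilistic Form of the Recursion

After normalization, one step of (1) will take the form

$$f_h(q):=\big(h+(1-h)q^{1/\alpha}\big)^\alpha,\qquad 0<h\le1,\quad 0\le q\le 1.$$

This function is the probability of either an immediate success, or at least one success in a random number of trials of bias $q$.

**Lemma 2** *There are numbers $a_k(h)\ge0$, $k\ge1$, with sum $1-h^\alpha$, such that*

$$f_h(q)=h^\alpha+\sum_{k\ge1}a_k(h)\big(1-(1-q)^k\big).\tag{3}$$

*Proof* Let $F(z):=1-f_h(1-z)$, using principal branches. For $z\notin[1,\infty)$, the argument of $h+(1-h)(1-z)^{1/\alpha}$ lies in $(-\pi/\alpha,\pi/\alpha)$. So $F$ is analytic off $[1,\infty)$. It extends continuously to each side of this cut, and satisfies $F(0)=0$ and $|F(z)|=O(1+|z|)$.

Let $a_k$ be its Taylor coefficients at $0$. Then $a_1=1-h\ge0$. For $k\ge2$, deform the circle in Cauchy's formula onto the two sides of the cut. The circles at infinity and around $1$ contribute nothing, which gives

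$$a_k=\frac1\pi\int_1^\infty\operatorname{Im}\Big[\big(h+(1-h)e^{\mathrm i\pi/\alpha}(t-1)^{1/\alpha}\big)^\alpha\Big]\frac{\mathrm dt}{t^{k+1}}.$$

The number raised to the power $\alpha$ has argument in $[0,\pi/\alpha]$, so $a_k\ge0$. Letting $z\uparrow1$ gives $\sum_ka_k=1-h^\alpha$. Identity (3) follows from $f_h(q)=1-F(1-q)$. □

### 5.2 An Exact Sampler for the Optimal Energy

An *envelope* is a finite function $b\ge0$ with $b(\partial)=0$ and

$$b(x)\ge\ell(x)+v(x)\quad\text{for all }x\ne\partial,\qquad\text{where }v(x):=\|b\|_x.\tag{4}$$

By induction, $b\ge c$. Both $v(x)=0$ and $u(x)=0$ are equivalent to $P(x,\{\partial\})=1$. When $v(x)>0$, define the *tilted kernel*

$$\widetilde P(x,\mathrm dy):=\frac{b(y)^\alpha}{v(x)^\alpha}P(x,\mathrm dy).$$

A *draw* is a sample from this kernel. We assume for now that we can evaluate $b$ and $v$ and make draws. We omit the argument $x$ when it is clear.

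**Algorithm 1:** $\mathrm{Coin}(x)$

1. With probability $1-((\ell+v)/b)^\alpha$, return $0$.
2. Set $h:=\ell/(\ell+v)$. Sample $M$ with $\mathbb P(M=0)=h^\alpha$ and $\mathbb P(M=k)=a_k(h)$ for $k\ge1$.
3. If $M=0$, return $1$.
4. Repeat the following *trial* up to $M$ times: draw $y\sim\widetilde P(x,\cdot)$, and return $1$ at once if $\mathrm{Coin}(y)=1$.
5. Return $0$.

For $h<1$, the variable $M$ has infinite mean, so the full recursion tree is very large. However, the first invocation that reaches $M=0$ ends the entire computation. This is what keeps the cost small.

**Theorem 3** *Let $b$ be an envelope, and let $B\ge0$ satisfy*

$$v^\alpha\Big[\Big(\frac1\ell+\frac1u\Big)^\alpha-\frac1{u^\alpha}\Big]\le B\tag{5}$$

*at every state with $v>0$. For $x\ne\partial$, $\mathrm{Coin}(x)$ returns $1$ with probability exactly*

$$p(x):=\big(c(x)/b(x)\big)^\alpha,$$

*and makes at most $B\,p(x)$ draws in expectation, including those of all recursive invocations.*

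*Proof* We use backward induction. If $v=0$, then $h=1$ and $c=\ell$. No draw is made, and both claims hold.

Otherwise, by the induction hypothesis, a trial succeeds with probability

$$q=\int p(y)\widetilde P(x,\mathrm dy)=(u/v)^\alpha>0,\tag{6}$$

and makes at most $1+Bq$ draws in expectation. By Lemma 2, the output is $1$ with probability

$$\Big(\frac{\ell+v}{b}\Big)^\alpha f_h(q)=\Big(\frac{\ell+u}{b}\Big)^\alpha=p(x).$$

Let $\eta:=(\ell/b)^\alpha$ be the probability of returning at line 3. Given $M=k\ge1$, the expected number of trials is $(1-(1-q)^k)/q$. By (3), the overall expected number of trials is thus $n=(p(x)-\eta)/q$. Substituting the values of $p(x)$, $\eta$ and $q$ gives

$$\frac n\eta=\Big(\frac vu\Big)^\alpha\frac{(\ell+u)^\alpha-\ell^\alpha}{\ell^\alpha},$$

which is the left-hand side of (5). Hence $n\le B\eta$.

Whether a trial is made is independent of the randomness inside it. The expected number of draws is therefore at most

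$$n(1+Bq)=n+B(p(x)-\eta)\le B\,p(x).\qquad\square$$

### 5.3 From Samples to Speeds

Let $Y_k$ denote the average of $k$ independent exponential variables of mean one. Its moments are $\mathbb EY_k^j=\Gamma(k+j)/(k^j\Gamma(k))$ for $j>-k$.

Following [20], we estimate a success probability $q$ by running trials until the $k$-th success. We attach an independent mean-one exponential variable to each trial, and let $R$ be their sum. By Poisson thinning, $qR/k$ has the law of $Y_k$.

Apply this to the trials of Algorithm 1 at a state with $v>0$, and set $\mathrm{Est}(x,k):=v\,(k/R)^{1/\alpha}$. By (6) and Wald's identity,

$$\mathrm{Est}(x,k)\overset{d}{=}u\,Y_k^{-1/\alpha},\qquad\mathbb E[\text{draws}]\le k\big((v/u)^\alpha+B\big).\tag{7}$$

The policy substitutes this estimate for $u$ in the optimal duration. A pilot estimate decides how much accuracy is needed.

**Algorithm 2:** Duration of the step in state $x$ with time $r$ left

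1. If $v=0$, return $r$.
2. Set $u_0:=\mathrm{Est}(x,6)$ and $\mu_0:=u_0/(\ell+u_0)$.
3. Set $k:=\max\{6,\lceil10\mu_0/\varepsilon\rceil\}$. With fresh samples, set $\hat u:=\mathrm{Est}(x,k)$.
4. Return $r\ell/(\ell+\hat u)$.

The next lemma bounds the effect of the estimation error in one step.

**Lemma 4** *Let $\lambda,\mu\ge0$ with $\lambda+\mu=1$, let $k\ge6$, and let $z:=Y_k^{-1/\alpha}$. Define $\Phi(z):=(\lambda+\mu z)^{\alpha-1}(\lambda+\mu z^{1-\alpha})$. Then*

$$\mathbb E\,\Phi(z)\le1+\frac{5\lambda\mu}{k},\qquad\mathbb E(\lambda+\mu z)^{\alpha-1}\ge1.$$

*Proof* Write $Y=Y_k$ and $\psi(y):=\ln(\lambda+\mu e^y)$. We have $\psi(0)=0$, $\psi'(0)=\mu$, $\psi''(y)\le\lambda\mu e^{|y|}$ and $\psi(y)\le\max(y,0)$. For $y=\ln z$, put

$$g:=\ln\Phi(z)=(\alpha-1)\psi(y)+\psi((1-\alpha)y).$$

The linear terms in Taylor's formula cancel, so $g\le\frac12\lambda\mu\,\alpha^2y^2e^{\alpha|y|}$. We also have $g\le\alpha|y|$.

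Now use $e^g-1\le g_+e^{g_+}$, $e^{\alpha|y|}=\max(Y,1/Y)$ and $(\ln Y)^2\le(Y-1)^2/Y$. This gives

$$\Phi(z)-1\le\frac{\lambda\mu}2(\ln Y)^2\max(Y^2,Y^{-2})\le\frac{\lambda\mu}2(Y-1)^2(Y+Y^{-3}).$$

The first claim follows because, for $k\ge6$,

$$\mathbb E\big[(Y-1)^2(Y+Y^{-3})\big]=\frac{k+2}{k^2}+\frac{k(k+6)}{(k-1)(k-2)(k-3)}\le\frac9k.$$

For the second claim, $\lambda+\mu z\ge z^\mu$, and $\mathbb EY^{-s}\ge1$ for all $s\ge0$ by Jensen's inequality. □

**Theorem 5** *Under the assumptions of Theorem 3, Algorithm 2 is a $(1+\varepsilon)$-optimal policy. At a state with $v>0$, its expected number of draws is at most*

$$\Big(12+\frac{22\,u}{\varepsilon\,c}\Big)\big((v/u)^\alpha+B\big).\tag{8}$$

*Proof* The duration is always positive, and it is less than $r$ whenever another step may follow. So the deadline is met.

Fix a state with $v>0$, and put $\lambda:=\ell/c$ and $\mu:=u/c$. By (7) and Jensen's inequality,

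$$\mathbb E\frac1{\mu_0}=1+\frac\ell u\,\mathbb EY_6^{1/\alpha}\le\frac1\mu,\qquad\mathbb E\mu_0\le\mu\,\mathbb E\big[1+Y_6^{-1}\big]=\frac{11}5\mu.$$

Hence $\mathbb E[1/k]\le\varepsilon/(10\mu)$ and $\mathbb Ek\le6+22\mu/\varepsilon$. The latter bound and (7) give (8).

Durations are proportional to $r$, so the policy's expected energy from $x$ has the form $J(x)/r^{\alpha-1}$. We prove by backward induction that $J\le(1+\varepsilon)c^\alpha$. If $v=0$, then $J=c^\alpha$. Otherwise, with $z:=\hat u/u$,

$$\begin{aligned}J(x)&\le\mathbb E\Big[\ell(\ell+\hat u)^{\alpha-1}+(1+\varepsilon)u^\alpha\Big(\frac{\ell+\hat u}{\hat u}\Big)^{\alpha-1}\Big]\\&=c^\alpha\,\mathbb E\big[(1+\varepsilon)\Phi(z)-\varepsilon\lambda(\lambda+\mu z)^{\alpha-1}\big].\end{aligned}$$

Applying Lemma 4 conditionally on $k$, and using $1+\varepsilon\le2$, we obtain

$$J(x)\le c^\alpha\big(1+\varepsilon+10\lambda\mu\,\mathbb E[1/k]-\varepsilon\lambda\big)\le(1+\varepsilon)c^\alpha.\qquad\square$$

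## 6 Speed Policy for a Task Given by a Simulator

We now construct an envelope from the horizon alone. Two modifications of the task bring the number of calls down to the optimal order.

### 6.1 Padding and Blocks

The first modification appends a short fictitious step, which keeps $u$ away from zero.

**Lemma 6** *Consider a unit task of horizon $H$, and let $\varepsilon\le d\le1$. There is a policy that meets the deadline, has expected energy at most $(1+\varepsilon)(c(x_0)+d)^\alpha/D^{\alpha-1}$, and makes $O(H^\alpha d^{1-\alpha}/\varepsilon)$ expected calls at each state it visits.*

*Proof* Redirect every transition into $\partial$ to an extra state of work $d$, which is followed by $\partial$. By Minkowski's inequality and induction, this increases $c$ by at most $d$. In the rest of the proof, all quantities refer to the padded task.

Set $b(x):=H-i(x)+d$ for $x\ne\partial$. At an extra state, $v=0$ and $b\ge d$. At an original state, all successors have the same value of $b$, namely $v=b(x)-1\le H$. So $b$ is an envelope, $\widetilde P=P$, and each draw is one call.

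At an original state, $u\ge d$. By the mean value theorem, the left-hand side of (5) is at most

$$\alpha H^\alpha(1+1/u)^{\alpha-1}\le\alpha2^{\alpha-1}H^\alpha d^{1-\alpha}=:B.$$

Since $u/c\le\min(1,u)$ and $d\ge\varepsilon$, the bound (8) is at most

$$H^\alpha\Big(12d^{-\alpha}+\frac{22d^{1-\alpha}}\varepsilon\Big)+\frac{34B}\varepsilon=O\Big(\frac{H^\alpha d^{1-\alpha}}\varepsilon\Big).$$

Run Algorithm 2 on the padded task and omit the fictitious step. Theorem 5 gives the energy bound. □

The second modification groups work into blocks. We state it in a setting that also covers continuous job sizes.

A *continuous task* has an observed history indexed by the executed work $w$, with a fixed initial observation. Its total work is a stopping time $W\in(0,L]$. A policy is a progressively measurable speed $s(w)$ with $\int_0^W\mathrm dw/s(w)\le D$, and its energy is $\int_0^Ws(w)^{\alpha-1}\mathrm dw$. Rescaling time shows that the infimum of the expected energy is $c^\alpha/D^{\alpha-1}$ for some constant $c$. Jensen's inequality gives $c\ge\mathbb EW$. A unit task is the special case in which observations and termination occur only at integer $w$.

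For $\Delta>0$, the *block task* has $\lceil W/\Delta\rceil$ steps, each of work $\Delta$. Its states are the histories at multiples of $\Delta$. Any policy for the block task can be run on the original task, using no more time or energy.

**Lemma 7** *The constant $c_\Delta$ of the block task satisfies $c_\Delta\le c+\Delta$.*

*Proof* Take any policy for the original task with deadline $T<D$. Let $\tau_j$ be the time it would spend on the $j$-th block. In the block task, give time $D-T$ to the first block and time $\tau_j$ to block $j+1$.

Block $j+1$ is executed only if $W>j\Delta$. In that case, the original policy executes block $j$ in full, and $\tau_j$ is known when block $j+1$ starts. The new policy is therefore online and meets the deadline $D$.

Its energy on block $j+1$ is $\Delta^\alpha/\tau_j^{\alpha-1}$, which is at most that of the original policy on block $j$. Taking the infimum over original policies gives

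$$\frac{c_\Delta^\alpha}{D^{\alpha-1}}\le\frac{\Delta^\alpha}{(D-T)^{\alpha-1}}+\frac{c^\alpha}{T^{\alpha-1}}.$$

Minimize over $T$ using (2). □

For $\Delta\le L$, measure work in units of $\Delta$ and apply Lemma 6 to the block task with $d=1$. We call the result the *block policy*. It satisfies

$$\mathbb E[\text{energy}]\le(1+\varepsilon)\frac{(c+2\Delta)^\alpha}{D^{\alpha-1}},\qquad\mathbb E[\text{simulated blocks per real block}]=O\Big(\frac{(L/\Delta)^\alpha}{\varepsilon}\Big).\tag{9}$$

### 6.2 The Upper Bound

**Theorem 8** *There is a scheduler that, given $H$, $\varepsilon$, $D$ and a simulator, is $(1+\varepsilon)$-optimal on every unit task of horizon $H$. In expectation over the whole execution, it makes $O((H/\varepsilon)^\alpha)$ calls and sets the speed $O(1/\varepsilon)$ times.*

*Proof* It suffices to obtain the factor $1+O(\varepsilon)$ and then rescale $\varepsilon$. Let $N$ be the number of steps and $\bar N:=\mathbb EN\in[1,H]$.

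*Choice of scale.* Before the execution, consider the following trial: simulate a complete execution, sample $j$ uniformly from $\{1,\dots,H\}$, and declare success if $j\le N$. It succeeds with probability $\bar N/H$ and makes $\bar N$ expected calls. The gamma estimator with $k_1:=\lceil\alpha\rceil+1$ successes therefore yields the estimate $\bar N/Y$, where $Y\overset d=Y_{k_1}$, using $k_1H$ expected calls.

Clip this estimate to $[1,H]$ and call the result $\nu$. Then

$$\nu\le\bar N\max(1,1/Y),\qquad\mathbb E[\bar N/\nu]\le\mathbb E\max(1,Y)\le2.\tag{10}$$

Set $d:=\varepsilon\nu\ge\varepsilon$. If $d\le1$, use the policy of Lemma 6. Otherwise, use the block policy with $\Delta:=\lceil d\rceil\le\min(2d,H)$.

*Energy.* In both cases, the expected energy given $\nu$ is at most $(1+\varepsilon)(c(x_0)+4d)^\alpha/D^{\alpha-1}$. Since $\bar N\le c(x_0)$, the ratio to the optimum is at most

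$$(1+\varepsilon)\,\mathbb E\big(1+4\varepsilon\max(1,1/Y)\big)^\alpha=1+O(\varepsilon).$$

The last step uses convexity in $\varepsilon$ and $\mathbb EY^{-\alpha}<\infty$.

*Calls.* If $d\le1$, the expected number of calls given $\nu$ is

$$O\big(\bar NH^\alpha(\varepsilon\nu)^{1-\alpha}/\varepsilon\big)=O\big((H/\varepsilon)^\alpha\,\bar N/\nu\big),$$

because $\nu\ge1$ and $\alpha\ge2$. If $d>1$, there are at most $1+\bar N/\Delta$ real blocks in expectation, and a simulated block takes at most $\Delta$ calls. By (9), the expected number of calls given $\nu$ is

$$O\Big(\Big(1+\frac{\bar N}\Delta\Big)\frac{H^\alpha\Delta^{1-\alpha}}\varepsilon\Big)=O\Big(\frac{H^\alpha}{\varepsilon^2}\Big(1+\frac{\bar N}\nu\Big)\Big).$$

By (10) and $\alpha\ge2$, the overall expectation is $O((H/\varepsilon)^\alpha)$.

*Speed settings.* In both cases, their expected number given $\nu$ is at most $1+\bar N/d$. By (10), this averages to at most $1+2/\varepsilon$. □

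For continuous tasks, the ratio of worst-case to mean work replaces the horizon.

**Corollary 9** *Consider a continuous task with $W\le L$, where $L$ is known and $\mathbb EW$ is known within a factor of two. Suppose that one call continues any visited history by a prescribed amount of work. There is a $(1+\varepsilon)$-optimal policy that makes $O((L/\mathbb EW)^\alpha\varepsilon^{-\alpha-2})$ calls and sets the speed $O(1/\varepsilon)$ times, both in expectation.*

*Proof* Use (9) with $\Delta=\Theta(\varepsilon\,\mathbb EW)$. There are $O(1/\varepsilon)$ real blocks in expectation, and $c\ge\mathbb EW$. Then rescale $\varepsilon$. □

### 6.3 A Matching Lower Bound

**Theorem 10** *Let $H\ge2$ and $\varepsilon\le1/256$. A scheduler that is $(1+\varepsilon)$-optimal on every unit task of horizon $H$ makes more than*

$$\frac18\Big(\frac{H-1}{256\,\varepsilon}\Big)^\alpha$$

*expected calls on some such task.*

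*Proof* By scaling, take $D=1$. Put $\delta:=(256\varepsilon/(H-1))^\alpha\le1$. We use two tasks on the same states. Task $\mathcal T_0$ ends after one step. In task $\mathcal T_1$, the first step is followed with probability $\delta$ by $H-1$ deterministic steps, and otherwise the task ends. Their kernels differ only at $x_0$. Their optimal energies are $1$ and $(1+256\varepsilon)^\alpha$.

Let $t$ be the first duration and $Q$ the number of calls made before choosing it. Suppose that $\mathbb EQ\le1/(8\delta)$ on $\mathcal T_0$. Since $t^{1-\alpha}\ge2-t$, near-optimality on $\mathcal T_0$ gives $\mathbb E[1-t]\le\varepsilon$. By Markov's inequality, the event

$$\mathcal A:=\{Q\le1/(2\delta),\ 1-t\le4\varepsilon\}$$

has probability at least $1/2$ on $\mathcal T_0$.

Run the scheduler on $\mathcal T_1$ with the same private randomness. Independently of that randomness, the first $\lfloor1/(2\delta)\rfloor$ simulator answers at $x_0$ all equal $\partial$ with probability at least $1/2$. So $\mathcal A$ has probability at least $1/4$ on $\mathcal T_1$.

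The real transition is independent of $\mathcal A$, and the first step costs at least $1$. The expected energy on $\mathcal T_1$ is therefore at least

$$1+\frac\delta4\,\frac{(H-1)^\alpha}{(4\varepsilon)^{\alpha-1}}=1+64^\alpha\varepsilon.$$

Near-optimality bounds it above by $(1+256\varepsilon)^{\alpha+1}\le1+2^{\alpha+9}\varepsilon$. This is a contradiction, since $6\alpha>\alpha+9$. □

## 7 Speed Policy for Parallel Workflows

A simulator cannot cheaply reveal a rare but very large job. When the jobs are described explicitly, a better envelope directs the draws toward such events.

### 7.1 Workflows and Dispatchers

A *workflow* consists of $K$ independent jobs, a precedence DAG and $m$ cores. Every job must be executed, and idle cores consume no power. Each job is itself a task, given as a finite acyclic chain with rational works and probabilities. By Remark 1, a job may be a single random size or an entire flowchart with finitely supported sizes. Let $H$ be the sum of the jobs' horizons, which is at most the input size.

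A job is *ready* if it is unfinished and all its predecessors are finished. The state of the workflow is its history of progress and job transitions. It determines the current state of each job $j$ and the work $\rho_j$ left in that job's current step.

A *dispatcher* is a polynomial-time rule that maps this state, without reading the clock, to:

- a progress vector $g$ with $0\le g_j\le\rho_j$, supported on at most $m$ ready jobs;
- a ready job $j^*$ with $g_{j^*}=\rho_{j^*}$.

The cores execute $g$ at speeds proportional to its entries, and then job $j^*$ makes its next transition. Simultaneous transitions are handled by further steps with $g=0$.

The main example is list scheduling, with any fixed priorities, on cores that share a clock. There, all running jobs advance equally until one of them reaches the end of a step. Fixed mappings and prescribed speed ratios between cores are also covered.

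A step of duration $t$ costs $\sum_jg_j^\alpha/t^{\alpha-1}$. A workflow with a dispatcher is thus a task of horizon $H$, with

$$\ell(x)=\Big(\sum_jg_j^\alpha\Big)^{1/\alpha}.$$

In this section, $\mathcal E^*(D)$ is the optimum over all online speed policies for the given dispatcher.

### 7.2 An Approximation Scheme

We count arithmetic operations on real numbers, including powers, logarithms and the generation of uniform variables.

**Theorem 11** *For every workflow and dispatcher:*

1. *there is a $(1+\varepsilon)$-optimal policy that makes $O((KH)^\alpha\varepsilon^{-\alpha-1})$ expected draws per decision;*
2. *$\mathcal E^*(D)$ can be estimated within relative error $\varepsilon$, with probability at least $3/4$, using $O((KH)^\alpha\varepsilon^{-\alpha-2})$ expected draws.*

*In both cases, the expected number of arithmetic operations is polynomial in the input size and $1/\varepsilon$.*

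*Proof* *Bounds from single jobs.* Solve (1) for each job separately. Let $c_j(x)$ be $\rho_j$ plus the value of $u$ at the current state of job $j$ in its own chain. Set $c_j(x):=0$ if $j$ is finished. Then

$$c_j(x)=g_j+\|c_j\|_x.\tag{11}$$

For $j\ne j^*$, this holds because $c_j$ decreases deterministically by $g_j$. For $j=j^*$, it follows from $g_j=\rho_j$ and the independence of the jobs.

Let $\sigma:=\sum_jc_j$. Since $g_j\le\ell$, induction on (11) gives $c_j\le c$. Since $\ell\le\sum_jg_j$, Minkowski's inequality gives the second bound below:

$$\sigma\le Kc,\qquad\ell(x)+\|\sigma\|_x\le\sigma(x).\tag{12}$$

A state with $\sigma=0$ has no work left, and we identify it with $\partial$. If $\sigma(x_0)=0$, there is nothing to prove.

*Padding.* Put $\gamma:=\varepsilon/(KH)$ and replace $\ell$ by $\ell^+:=\ell+\gamma\sigma>0$. Let $c^+$ and $u^+$ be the corresponding quantities in (1). From $\ell^+\le\ell+\gamma Kc$, backward induction gives

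$$c(x)\le c^+(x)\le(1+\gamma K)^{H-i(x)}c(x)\le e^\varepsilon c(x).\tag{13}$$

*Envelope.* Define $b(x):=(1+\gamma)^{H-i(x)}\sigma(x)$. By (12),

$$\ell^++v\le(1+\gamma)^{H-i(x)-1}\big(\ell+\gamma\sigma+\|\sigma\|_x\big)\le b(x).$$

So $b$ is an envelope of the padded task. Moreover, $b\le e\sigma\le eKc^+$, which implies

$$v/u^+\le eK\le e/\gamma,\qquad v/\ell^+\le b/\ell^+\le e/\gamma.\tag{14}$$

Hence (5) holds with $B:=(2e/\gamma)^\alpha$, and also $(v/u^+)^\alpha\le B$.

*Policy and value.* Run Algorithm 2 on the padded task, and give each real step the duration it returns. Since $\ell\le\ell^+$, Theorem 5 and (13) bound the expected energy by $(1+\varepsilon)e^{\alpha\varepsilon}\mathcal E^*(D)$. Each decision takes $O(B/\varepsilon)$ expected draws.

For the value, assume $\varepsilon\le1/2$ and take $k:=\lceil4/\varepsilon^2\rceil$. Estimate $c^+(x_0)$ by $\ell^+(x_0)+\mathrm{Est}(x_0,k)$, omitting the second term if $v(x_0)=0$. As $\operatorname{Var}Y_k=1/k$, Chebyshev's inequality and (13) give relative error $O(\varepsilon)$ with probability at least $3/4$. This takes $O(B/\varepsilon^2)$ expected draws. Rescaling $\varepsilon$ proves both bounds.

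*Arithmetic.* The successors of a workflow state correspond to the listed transitions of job $j^*$. So evaluating $b$ and $v$, or making a draw, takes polynomially many operations.

The variable $M$ need not be generated in full. Sample one uniform variable, and after the $k$-th failed trial compare it with $h^\alpha+a_1+\dots+a_k$ to decide whether $M=k$. To compute the coefficients, let $A(z):=h+(1-h)(1-z)^{1/\alpha}$ and $G:=A^\alpha=1-\sum_ka_kz^k$. The identity $AG'=\alpha A'G$ gives $a_k$ from the earlier coefficients in $O(k)$ operations.

A top-level coin with $Z$ invocations thus spends $O(Z^2)$ operations on coefficients. By (14), each invocation ends the whole coin at line 3 with conditional probability at least $(\gamma/e)^\alpha$. So $Z$ is dominated by a geometric variable, and $\mathbb EZ^2\le2(e/\gamma)^{2\alpha}$. Finally, $\mathrm{Est}(x,k)$ uses at most $k(eK)^\alpha$ top-level coins in expectation. Wald's identity completes the proof. □

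### 7.3 Hardness of High Precision

The next result shows that the optimum is hard to evaluate even in a very restricted case.

**Proposition 12** *Fix a rational $\alpha\ge2$. Computing $\mathcal E^*(1)$ within a relative error given in binary is #P-hard. This holds for list scheduling on two cores with a common clock, when each job has at most two possible sizes.*

*Proof* Let $w_1,\dots,w_n$ and $\beta$ be positive integers. Take a chain of $n$ jobs, the $j$-th of size $0$ or $w_j$ with equal probabilities, and let $X$ be its total size. Put a job of size $\beta$ in parallel with the chain. Add a final job of size $S$ after all the others.

The sum of the works $\ell$ before the final job is

$$U=2^{1/\alpha}\min(X,\beta)+|X-\beta|=X+\beta-(2-2^{1/\alpha})\min(X,\beta).\tag{15}$$

Write $\bar U:=\mathbb EU$ and $U_{\max}:=\beta+\sum_jw_j$, and assume $S\ge2U_{\max}$. Proposition 1 gives $c(x_0)\ge s:=S+\bar U$.

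For an upper bound, give duration $\ell/s$ to each step before the final job, and all remaining time to that job. The expected energy is

$$s^{\alpha-1}\Big(\bar U+S\,\mathbb E\Big(1+\frac{\bar U-U}S\Big)^{1-\alpha}\Big)\le s^{\alpha-1}\big(s+O(U_{\max}^2/S)\big),$$

because the linear term in Taylor's formula has mean zero. Thus $c(x_0)=S+\bar U+O(U_{\max}^2/S)$.

Take $S:=C2^nU_{\max}^2$ and relative error $1/(C2^nS)$, for a large integer constant $C$. Both have polynomial length. An approximation of $\mathcal E^*(1)$ then determines $\bar U$ within $2^{-n}/10$. By (15), it determines $\mathbb E\min(X,\beta)$ exactly, since this is a multiple of $2^{-n}$.

Repeating with $\beta+1$ and subtracting gives $\mathbb P(X>\beta)$. This counts the solutions of a 0/1 knapsack constraint, which is #P-hard (see, e.g., [21]). □

## 8 Conclusion and Future Work

Under the power function $s^\alpha$, $\alpha\ge2$, the recursion for the optimal online energy can be sampled exactly without visiting all states. This determines the worst-case simulation complexity of unit tasks up to a constant depending on $\alpha$. It also gives an approximation scheme for the speeds of parallel workflows with independent jobs and a given dispatcher.

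Several questions remain open:

- *Choosing the dispatcher.* Theorem 11 can compare polynomially many candidate dispatchers, but it does not optimize over all of them.
- *Other power functions.* The proofs use homogeneity throughout. We do not know the exact simulation complexity with static power or a finite set of speeds.
- *Cost of decisions.* Our bounds on computation hold in expectation and are not charged against the deadline. An implementation on the controlled processor would need worst-case bounds.
- *Imperfect simulators.* Theorem 10 shows that events of probability about $(\varepsilon/H)^\alpha$ matter. It would be useful to know which modelling errors a near-optimal policy can tolerate.

## References

[1] Anselmi, J., Gaujal, B., Gottlieb, K.: Time-constrained energy minimization for online execution of a stochastic DAG task. Manuscript

[2] Yao, F., Demers, A., Shenker, S.: A scheduling model for reduced CPU energy. In: FOCS, pp. 374–382 (1995)

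[3] Lorch, J.R., Smith, A.J.: Improving dynamic voltage scaling algorithms with PACE. In: SIGMETRICS, pp. 50–61 (2001)

[4] Seo, J., Kim, T., Chung, K.-S.: Profile-based optimal intra-task voltage scheduling for hard real-time applications. In: DAC (2004)

[5] Xu, R., Mossé, D., Melhem, R.: Minimizing expected energy in real-time embedded systems. In: EMSOFT, pp. 251–254 (2005)

[6] Xu, R., Melhem, R., Mossé, D.: A unified practical approach to stochastic DVS scheduling. In: EMSOFT (2007)

[7] Aupy, G., Benoit, A., Dufossé, F., Robert, Y.: Reclaiming the energy of a schedule: models and algorithms. arXiv:1204.0939 (2012)

[8] Zhu, D., Melhem, R., Childers, B.R.: Scheduling with dynamic voltage/speed adjustment using slack reclamation in multiprocessor real-time systems. IEEE Transactions on Parallel and Distributed Systems **14**(7) (2003)

[9] Hagstrom, J.N.: Computational complexity of PERT problems. Networks **18**(2), 139–147 (1988)

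[10] Kearns, M., Mansour, Y., Ng, A.Y.: A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning **49**, 193–208 (2002)

[11] Syed, Y., Wang, G.: Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In: ICML (2023). arXiv:2301.04095

[12] Cetin, S., Chen, Y., Goldberg, D.A.: Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458

[13] Zhang, J., Jaillet, P.: Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. Preprint (2025)

[14] Keane, M.S., O'Brien, G.L.: A Bernoulli factory. ACM Transactions on Modeling and Computer Simulation **4**(2), 213–219 (1994)

[15] Wästlund, J.: Functions arising by coin flipping. Technical report, KTH, Stockholm (1999)

[16] Mendo, L.: An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. Stochastic Processes and their Applications **129**(11) (2019). arXiv:1612.08923

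[17] Schilling, R.L., Song, R., Vondraček, Z.: Bernstein Functions: Theory and Applications, 2nd edn. De Gruyter, Berlin (2012)

[18] McKean, H.P.: Application of Brownian motion to the equation of Kolmogorov–Petrovskii–Piskunov. Communications on Pure and Applied Mathematics **28**(3), 323–331 (1975)

[19] Cohen, E., Roghani, M.: Optimal LCA and sublinear estimation for bipartite matching in $\Delta^{O(1/\varepsilon)}$ queries. arXiv:2611.06024 (2026)

[20] Huber, M.: A Bernoulli mean estimate with known relative error distribution. Random Structures & Algorithms **50**(2), 173–182 (2017)

[21] Kleinberg, J., Rabani, Y., Tardos, É.: Allocating bandwidth for bursty connections. SIAM Journal on Computing **30**(1), 191–217 (2000)
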